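# The Price of Independent Coordinate Selection in Dynamic Average Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic average diffusion, networked agents track the average of $N$-dimensional signals while broadcasting one random entry per iteration. The entry is either common to all agents, or chosen independently with a push-sum correction. This work determines how the cost of the second option grows with $N$. Fix a connected network whose combination matrix is symmetric and stochastic with a positive diagonal, and let the signals drift linearly by $\delta$ per $N$ iterations. With a common index, the steady-state root-mean-square error over the entries is $O(\delta)$. With independent indices and the Metropolis rule, the error of the worst agent has exact order $\delta\sqrt N$ in probability, on every graph. For other rules the order is $\delta N^{\max\{1/\kappa-1/2,\,0\}}$ up to logarithms, where $\kappa$ is the lower-tail exponent of the push-sum weights. We identify $\kappa$ and give it in closed form for the Laplacian rule. We prove upper and lower tail bounds that match up to logarithms, with constants that depend only on the smallest positive combination coefficient. The same exponent governs convergence when the signal increments vanish.

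**Keywords:** dynamic average diffusion, push-sum algorithm, coordinate updates, heavy tails, potlatch process.

## 1. INTRODUCTION AND MOTIVATION

Suppose that $K$ agents on a graph observe signals $r_{k,i}\in\mathbb R^N$, and that each agent must follow the network average $\bar r_i$. Ying, Yuan and Sayed [1] treat the case in which $N$ is large and an agent can broadcast only one entry per iteration. In their Algorithm 3 all agents select the same random entry. In their Algorithm 4 the selections are independent, and the resulting bias is removed by dividing by push-sum weights. Their simulations, which plot one entry of the error, show similar performance for the two methods.

Since both methods are intended for long vectors, we ask: *how does the error in the whole vector depend on $N$ once the agents stop coordinating their selections?*

For a single entry, the error of Algorithm 4 stays bounded in probability as $N$ grows. For the whole vector the answer is different. An agent that repeatedly broadcasts an entry while its neighbors do not will lose almost all of its weight for that entry, and new data are then divided by a tiny number. This is rare for a given entry, but at a typical time it is happening to some of the $N$ entries. Our results, all under Assumption 1 below, are as follows.

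- Theorem 1 identifies the lower-tail exponent $\kappa$ of the weights. Its constants do not depend on $K$, $N$ or the spectral gap.
- Theorem 2 gives the order in probability of the vector error for drifting signals on a fixed network. It is exact for the Laplacian and Metropolis rules, and exact up to logarithms in general. The root-mean-square error has a phase transition at $\kappa=2$, and the Metropolis rule has $\kappa=1+O(1/N)$ on every fixed graph.
- Theorem 3 treats vanishing increments. On regular graphs with equal link weights, almost sure tracking holds if and only if the increments are in $\ell^\kappa$. The theorem also corrects [1, Theorem 2].

**Related works:**

1) *Push-sum for static signals:* The method was introduced in [2] and extended in [3]. Its almost sure rate was identified in [4], with recent extensions and computable bounds in [5], [6]. These analyses only need the weights to decay subexponentially. For static signals the estimates are convex combinations of the data, so the effect studied here is absent.

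2) *Push-sum with inputs:* The analyses in [7], [8] keep the weights away from zero through uniform connectivity or essentially cyclic block selection. The bound in [7] is $K^{-KB}$ for connectivity period $B$. For independent random links, [9, Lemma 4] bounds the expected logarithm of the reciprocal weight by a quantity exponential in $K$. We know of no earlier sharp or size-free lower-tail bound for the weights of Algorithm 4.

3) *Potlatch processes and traps:* The weights of one entry form a discrete-time version of the potlatch process [10], whose equilibrium and mixing are studied in [11], [12]. We use its duality with the smoothing process. The variance estimate in Lemma 4 is the discrete analogue of [12, Theorem 2.2]. Defining a tail exponent as the root of a moment Lyapunov exponent goes back to Kesten [13]. Minimizing over finite traps is familiar from random walks in Dirichlet environments [14].

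**Notation:** $\mathbf 1$ is the all-ones vector, $\|\cdot\|_1$ is the largest column sum of a nonnegative matrix, and $\operatorname{osc}(h)=\max h-\min h$. For a set $S$ of agents, $p(S)=\sum_{k\in S}p_k$. The letters $c,C$ denote positive constants that may change from line to line. Signals are deterministic.

## 2. REVIEW OF THE RANDOM-UPDATE ALGORITHMS

**Assumption 1 (Topology).** *We have $K,N\ge2$. The combination matrix $A=[a_{k\ell}]$ is symmetric and stochastic, its graph is connected, and $a_{kk}>0$ for every $k$.*

A positive diagonal is needed because otherwise a weight can equal zero. Let $\beta\le1/2$ be the smallest positive entry of $A$, and let $\lambda<1$ be its second largest eigenvalue magnitude. Let $d_k$ be the number of neighbors of $k$ other than $k$, so that $d_k+1\le1/\beta$. Put $q=1/N$.

### 2.1 The recursions

Fix an entry $n$, omit it from the notation, and stack the values of the agents into vectors in $\mathbb R^K$. Let $\xi_{k,i}=1$ if agent $k$ broadcasts this entry at iteration $i$. Otherwise $\xi_{k,i}=0$, and we call the agent *silent*. Put $\Xi_i=\operatorname{diag}(\xi_{k,i})$ and $W_i=I-\Xi_i+A\Xi_i$, a column-stochastic matrix. Starting from $w_0=v_0=r_0$ and $p_0=\mathbf 1$, both algorithms run

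$$
\begin{aligned}
w_i&=W_iw_{i-1}+A\Xi_i(r_i-v_{i-1}), &\qquad p_i&=W_ip_{i-1},\\
v_i&=v_{i-1}+\Xi_i(r_i-v_{i-1}), & x_{k,i}&=w_{k,i}/p_{k,i}.
\end{aligned}\tag{1}
$$

In Algorithm 3 the agents share one uniform index per iteration, so $p_i=\mathbf 1$. In Algorithm 4 the indices are independent and uniform, so for a fixed entry the $\xi_{k,i}$ are i.i.d. Bernoulli$(q)$. In both cases $\mathbf 1^{\mathsf T}p_i=K$ and $\mathbb Ep_i=\mathbf 1$.

### 2.2 Error representation

Write $\tilde x_{k,i}=x_{k,i}-\bar r_i$. Let $\Delta_0=r_0$, $\Delta_j=r_j-r_{j-1}$ for $j\ge1$, and $\delta_j=\|\Delta_j\|_\infty$.

Fix $k$ and $i$. For $0\le t\le i$, let $h_t^{\mathsf T}$ be the $k$-th row of $W_i\cdots W_{i-t+1}$. Let $\chi_t$ be the indicator that $k$ is silent throughout these $t$ iterations. By (1), the vector $\hat w_i=w_i+r_i-v_i$ satisfies $\hat w_i=W_i(\hat w_{i-1}+\Delta_i)$. With $t_j=\min\{i,i-j+1\}$, this gives

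$$
p_{k,i}\,\tilde x_{k,i}=\sum_{j=0}^i\Big(h_{t_j}-\frac{p_{k,i}}K\mathbf 1\Big)^{\mathsf T}\Delta_j-\sum_{j=1}^i\chi_{t_j}\Delta_{k,j}.
$$

Since $p_{k,i}=h_t^{\mathsf T}p_{i-t}$, the number $p_{k,i}/K$ lies between $\min h_t$ and $\max h_t$. Therefore

$$
|\tilde x_{k,i}|\le\sum_{j=0}^iY_{t_j}\delta_j,\qquad Y_t:=\frac{K\operatorname{osc}(h_t)+\chi_t}{p_{k,i}}.\tag{2}
$$

The sequence $Y_t$ is nonincreasing, because $h_t=W_{i-t+1}^{\mathsf T}h_{t-1}$ and $W_j^{\mathsf T}$ is row-stochastic.

**Proposition 1 (Synchronized updates).** *If $\delta_j\le\delta/N$ for all $j\ge1$, then for $1\le\nu<\infty$ Algorithm 3 satisfies*

$$\limsup_{i\to\infty}\big(\mathbb E|\tilde x_{k,i}|^\nu\big)^{1/\nu}\le\frac{(2K+1)\nu}{1-\lambda^\nu}\,\delta .$$

**Proof.** Here $h_t$ is a column of $A^{J}$ with $J\sim\mathrm{Bin}(t,q)$. Hence $Y_t\le(2K+1)\lambda^J$, with $0^0=1$. Also $\mathbb E\lambda^{\nu J}\le e^{-tq(1-\lambda^\nu)}$. Apply Minkowski's inequality to (2) and sum over $t$. ∎

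From now on we consider Algorithm 4.

## 3. TRAPS AND THE CRITICAL EXPONENT

### 3.1 A first attempt with a single agent

Each broadcast by $k$ multiplies its weight by $a_{kk}$, as long as its neighbors are silent. Consider the iterations at which $k$ or one of its neighbors broadcasts. In each of them, $k$ is the only one of these agents to do so with probability $1/\Theta(d_k)$, where

$$
\Theta(j):=\sum_{l=0}^j(1-q)^{-l}=1+\frac{(1-q)^{-j}-1}{q}.\tag{3}
$$

So a run of $J$ such broadcasts has probability $\Theta(d_k)^{-J}$ and shrinks the weight by $a_{kk}^J$. This produces a power law. Groups of agents can drain their weight in the same way, so we must consider them too.

### 3.2 General traps

A *trap* is a nonempty, connected, proper subset $S$ of the agents. Let $\partial S$ be the set of agents outside $S$ that have a neighbor in $S$, and put $z_S=(1-q)^{|\partial S|}$. Let $A_S$ and $W_i^S$ denote principal submatrices. While $\partial S$ is silent, the weights in $S$ evolve by $W_i^S$, which depends only on the selections made inside $S$. Define $G_t=\|W_t^S\cdots W_1^S\|_1$, with $G_0=1$.

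**Lemma 1 (Almost multiplicativity).** *Every column sum of $W_t^S\cdots W_1^S$ is at least $\beta^{|S|}G_t$. For $s\ge0$, the limit $\Lambda_S(s)=\lim_t t^{-1}\log\mathbb EG_t^{-s}$ exists, and*

$$\beta^{s|S|}e^{t\Lambda_S(s)}\le\mathbb EG_t^{-s}\le e^{t\Lambda_S(s)}.\tag{4}$$

*The function $\Lambda_S$ is convex, and $z_Se^{\Lambda_S(s)}=1$ has a unique root $\kappa_S>0$.*

**Proof.** The vector of column sums is obtained from $\mathbf 1$ by applying maps of the form $g\mapsto g'=(I-\Xi)g+\Xi A_Sg$. If $A_Sg\le g$, then $A_Sg\le g'\le g$, and so $A_Sg'\le A_Sg\le g'$. Since $A_S\mathbf 1\le\mathbf 1$, the final vector satisfies $A_Sg\le g$. Hence $g_k\ge\beta g_\ell$ for neighbors $k,\ell\in S$, and connectivity gives the first claim.

It follows that, if two such products have norms $G$ and $G'$, their concatenation has norm between $\beta^{|S|}GG'$ and $GG'$. Thus $\phi_t=\mathbb EG_t^{-s}$ satisfies
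$$\phi_t\phi_{t'}\le\phi_{t+t'}\le\beta^{-s|S|}\phi_t\phi_{t'}.$$
Fekete's lemma, applied to each inequality, gives the limit and (4).

As a limit of convex functions, $\Lambda_S$ is convex. Since $\beta^t\le G_t\le1$, we have $0\le\Lambda_S(s)\le s\log(1/\beta)$. With positive probability $G_{|S|}=\|A_S^{|S|}\|_1<1$, so $\Lambda_S$ is unbounded by (4). The root therefore exists and is unique. ∎

We define
$$
\kappa=\min_S\kappa_S,\qquad \kappa_2=\min_{|S|\ge2}\kappa_S,
$$
with $\min\emptyset=\infty$. Both depend on $A$ and $N$. An agent is *critical* if it belongs to a trap with $\kappa_S=\kappa$. The *gap condition* holds with margin $\eta\in(0,1]$ if $\kappa_2\ge(1+\eta)\kappa$.

For a single agent, $e^{\Lambda_{\{k\}}(s)}=1-q+qa_{kk}^{-s}$, and so

$$
\kappa_{\{k\}}=\frac{\log\Theta(d_k)}{\log(1/a_{kk})}.\tag{5}
$$

In particular $\kappa\le\beta^{-2}$, since $\Theta(d_k)\le2^{1/\beta}$ and $\log(1/a_{kk})\ge\beta$.

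For a general trap, let $b_k=\sum_{\ell\notin S}a_{k\ell}$ and $b_S=\max_{k\in S}b_k$. If $\pi$ is a probability vector on $S$, then $\mathbf 1^{\mathsf T}W_i^S\pi=\sum_k\pi_k(1-\xi_{k,i}b_k)$. By Jensen's inequality, the moment of order $-s$ of this quantity is at most $1-q+q(1-b_S)^{-s}$. Iterating bounds $e^{\Lambda_S(s)}$ by the same expression, and hence

$$
\kappa_S\ge\frac{\log\Theta(|\partial S|)}{\log(1/(1-b_S))}\ge\frac{\log2}{\log(1/\min_ka_{kk})}.\tag{6}
$$

### 3.3 Special cases in closed form

**Proposition 2 (Standard rules).** *Let $d=\max_kd_k$.*

*(a) For the Laplacian rule, in which $a_{k\ell}=\omega<1/d$ on every link,*
$$\kappa=\frac{\log\Theta(d)}{\log(1/(1-\omega d))}.$$
*The gap condition holds for all $N$, with a margin depending only on $\omega$ and $d$.*

*(b) For the Metropolis rule, in which $a_{k\ell}=1/(1+\max\{d_k,d_\ell\})$ on every link, $1\le\kappa\le1+O(1/N)$. The gap condition holds for all large $N$. The implied constant, the threshold on $N$ and the margin depend only on $d$.*

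**Proof.** Given $S$, choose $k\in S$ with $b_k=b_S$, and let $j$ be its number of neighbors outside $S$. Then $1\le j\le|\partial S|$. If $|S|\ge2$, then also $j\le d_k-1$.

(a) By (6), $\kappa_S\ge f(j):=\log\Theta(j)/\log(1/(1-\omega j))$. The numerator, $\log(N(1-q)^{-j}-N+1)$, is concave in $j$. The denominator is strictly convex and does not involve $N$. Both vanish at $j=0$. Hence $f(j)\ge(1+\eta)f(d)$ for $1\le j<d$, with $\eta=\eta(\omega,d)>0$. By (5), an agent of degree $d$ attains $f(d)$.

(b) Here $b_S\le j/(1+d_k)$, so $1/(1-b_S)\le1+j/(1+d_k-j)$. This is at most $1+j$, and at most $1+j/2$ when $|S|\ge2$. Since $\Theta(j)\ge1+j$, (6) gives
$$\kappa\ge1,\qquad \kappa_2\ge\min_{1\le j\le d}\frac{\log(1+j)}{\log(1+j/2)}>1.$$
An agent of degree $d$ has $a_{kk}=1/(1+d)$. So (3) and (5) give $\kappa\le1+O(1/N)$. ∎

## 4. ANALYSIS OF THE PUSH-SUM WEIGHTS

### 4.1 Comparison with gamma variables

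The next lemma compares the weights with independent gamma variables of mean one. It removes all dependence on the size of the network. Put $a=\min\{1/2,\min_ka_{kk}\}$ and $\alpha=a/(1-a)$, so that $\beta\le\alpha\le1$.

**Lemma 2 (Gamma comparison).** *For every $i\ge0$ and $\theta\in[0,\infty)^K$,*

$$\mathbb Ee^{-\theta^{\mathsf T}p_i}\le F(\theta):=\prod_{k=1}^K(1+\theta_k/\alpha)^{-\alpha}.$$

*Consequently, for every nonempty set $S$ and every $\varepsilon>0$,*

$$\mathbb P(p_i(S)\le\varepsilon)\le e\,\varepsilon^{\alpha|S|}.\tag{7}$$

**Proof.** We first show that every positive vector $g$ satisfies

$$\sum_k\big(g_k/(Ag)_k\big)^\alpha\le K.\tag{8}$$

Write $A=aI+(1-a)B$, where $B$ is symmetric and stochastic. The function $f(y)=(a+(1-a)y)^{-\alpha}$ is convex, so the left side of (8) is at most $\sum_{k,\ell}B_{k\ell}f(g_\ell/g_k)$. By symmetry it suffices to prove $f(y)+f(1/y)\le2$ for $0<y\le1$.

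Put $y=(1-u)/(1+u)$ with $0\le u<1$, and $\gamma=1-2a=(1-\alpha)/(1+\alpha)$. Then
$$
f(y)+f(1/y)=\Big(\frac{1+u}{1-\gamma u}\Big)^\alpha+\Big(\frac{1-u}{1+\gamma u}\Big)^\alpha .
$$
This equals $2$ at $u=0$. Its derivative is
$$
\alpha(1+\gamma)\big[(1+u)^{\alpha-1}(1-\gamma u)^{-\alpha-1}-(1-u)^{\alpha-1}(1+\gamma u)^{-\alpha-1}\big].
$$
The derivative is nonpositive exactly when $(1+\alpha)\operatorname{artanh}(\gamma u)\le(1-\alpha)\operatorname{artanh}u$. This holds because $\operatorname{artanh}(\gamma u)\le\gamma\operatorname{artanh}u$ by convexity. So (8) is proved.

We now use induction on $i$. The case $i=0$ follows from $1+y\le e^y$. For the inductive step, independence of $W_i$ and $p_{i-1}$ gives $\mathbb Ee^{-\theta^{\mathsf T}p_i}\le\mathbb EF(W_i^{\mathsf T}\theta)$. The entries of $W_i^{\mathsf T}\theta$ are independent. The $k$-th equals $(A\theta)_k$ with probability $q$, and $\theta_k$ otherwise. With $g=\mathbf 1+\theta/\alpha$, (8) gives
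$$
\frac{\mathbb EF(W_i^{\mathsf T}\theta)}{F(\theta)}=\prod_k\Big(1-q+q\Big(\frac{g_k}{(Ag)_k}\Big)^\alpha\Big)\le\exp\Big(q\sum_k\Big[\Big(\frac{g_k}{(Ag)_k}\Big)^\alpha-1\Big]\Big)\le1 .
$$
For (7), take $\theta_k=1/\varepsilon$ on $S$ and $\theta_k=0$ elsewhere, and apply Markov's inequality. ∎

### 4.2 The probability of being trapped

For a trap $S$, $0<\varepsilon\le1$ and $T\le i$, let $\mathcal T_i(\varepsilon,T)$ be the following event: for some $t\le T$, the set $\partial S$ is silent at iterations $i-t+1,\dots,i$, and $\|W_i^S\cdots W_{i-t+1}^S\|_1\le\varepsilon$. On this event,

$$p_i(S)\le\varepsilon\,p_{i-t}(S)\le\varepsilon K.\tag{9}$$

**Lemma 3 (Trapping).** *Let $s=\kappa_S$. If $i\ge T\ge N\log(2\beta^{-s|S|}\varepsilon^{-s})$, then*
$$\mathbb P(\mathcal T_i(\varepsilon,T))\ge\tfrac12\beta^{s(2|S|+1)}\varepsilon^s .$$

**Proof.** Write $z=z_S$ and $\hat G_t=\|W_i^S\cdots W_{i-t+1}^S\|_1$. Let $\sigma$ be the first $t$ with $\hat G_t\le\varepsilon$. Since $W_j^S\ge\beta I$ entrywise, $\hat G_\sigma\ge\beta\varepsilon$. The selections in $\partial S$ are independent of $\sigma$, so the probability in question is $P:=\mathbb E[z^\sigma;\sigma\le T]$.

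By (4), $\beta^{s|S|}\le z^T\mathbb E\hat G_T^{-s}$. The event $\{\sigma>T\}$ contributes at most $e^{-T/N}\varepsilon^{-s}\le\frac12\beta^{s|S|}$ to the right side.

On $\{\sigma=t\}$ with $t\le T$, Lemma 1 gives $\hat G_T\ge\beta^{|S|+1}\varepsilon G'$, where $G'$ is the norm of the remaining $T-t$ factors. This norm is independent of $\{\sigma=t\}$, and $z^{T-t}\mathbb E(G')^{-s}\le1$ by (4). These events therefore contribute at most $(\beta^{|S|+1}\varepsilon)^{-s}P$ in total. Rearranging proves the lemma. ∎

### 4.3 The lower tail

Put $m=\lceil3\beta^{-3}\rceil$. Define $\Phi(y)=y^\kappa\log^m(e+1/y)$, with $\Phi(0)=0$. **When the gap condition is assumed, we take $\Phi(y)=y^\kappa$ instead, and constants may also depend on $\eta$.**

**Theorem 1 (Lower tail of the weights).** *Under Assumption 1, the following hold with constants depending only on $\beta$.*

*(a) For all $k$, $i$ and $\varepsilon>0$, we have $\mathbb P(p_{k,i}\le\varepsilon)\le C\Phi(\varepsilon)$.*

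*(b) If $k$ is critical, $0<\varepsilon\le1$ and $i\ge CN\log(e/\varepsilon)$, then $\mathbb P(p_{k,i}\le\varepsilon)\ge c\varepsilon^\kappa$.*

*(c) Every trap satisfies $\kappa_S\ge\alpha|S|$. Hence $\beta\le\kappa\le\beta^{-2}$, and a minimizing trap has at most $\beta^{-3}$ agents.*

**Proof.** Take $T=i$ in Lemma 3. The event $\mathcal T_i\cap\{\sigma=t\}$ is independent of $p_{i-t}$, and $\mathbb P(p_{i-t}(S)\le2|S|)\ge1/2$ by Markov's inequality. Thus, for $i$ as in that lemma, (9) gives
$$\mathbb P\big(p_i(S)\le2|S|\varepsilon\big)\ge\tfrac14\beta^{\kappa_S(2|S|+1)}\varepsilon^{\kappa_S}.$$
Comparing with (7) as $\varepsilon\to0$ proves (c). Applying the same bound to a minimizing trap, with $\varepsilon/(2|S|)$ in place of $\varepsilon$, proves (b).

For (a), let $0<s\le2\kappa$. For a connected set $S$, put $U(S)=\sup_i\mathbb E\,p_i(S)^{-s}$. If $S$ is the whole network, then $U(S)\le1$. If $|S|\ge m$, then $\alpha|S|\ge3s/2$, and integrating (7) gives $U(S)\le1+2e$.

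Now let $S$ be a trap with $|S|<m$ and $s<\kappa_S$. Count backward from iteration $i$, and let $D\le i$ be the number of consecutive iterations in which $\partial S$ is silent. Let $G$ be the norm of the product of the corresponding $D$ matrices $W_j^S$.

If $D<i$, let $S'$ consist of $S$ and the agents of $\partial S$ that broadcast at iteration $i-D$. At that iteration every agent of $S'$ places at least a fraction $\beta$ of its weight in $S$. So Lemma 1 gives

$$p_i(S)\ge\beta^{|S|+1}\,G\;p_{i-D-1}(S').\tag{10}$$

If $D=i$, the same bound holds with the last factor replaced by $1$.

Given $D$ and $S'$, the quantities $G$ and $p_{i-D-1}$ are independent and keep their unconditioned laws. Moreover, $D$ is a truncated geometric variable, and convexity gives $e^{\Lambda_S(s)}\le z_S^{-s/\kappa_S}$. Therefore
$$
\mathbb Ee^{D\Lambda_S(s)}\le\frac{1-z_S}{1-z_S^{\,1-s/\kappa_S}}\le\frac1{1-s/\kappa_S}.
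$$
Together with (4) and (10), this yields

$$U(S)\le\frac{\beta^{-sm}}{1-s/\kappa_S}\,\max\Big\{1,\max_{S'\supsetneq S}U(S')\Big\},\tag{11}$$

where $S'$ ranges over connected sets.

For $s<\kappa$, at most $m$ applications of (11) give $U(\{k\})\le C(1-s/\kappa)^{-m}$. For $\varepsilon\le1$, choose $s=\kappa(1-1/\log(e+1/\varepsilon))$. Then $\varepsilon^s\le e^\kappa\varepsilon^\kappa$, and Markov's inequality proves (a) with the logarithmic factor. The case $\varepsilon>1$ is trivial.

Finally, assume the gap condition and take $s=(1+\eta/2)\kappa$. Now (11) gives $U(S')\le C$ for every connected $S'$ with $|S'|\ge2$. Apply (10) with $S=\{k\}$. Here $G=a_{kk}^J$, where $J$ counts the broadcasts of $k$ in the last $D$ iterations. By Section 3.1, $\mathbb P(J\ge j)\le\Theta(d_k)^{-j}$. So (5) gives $\mathbb P(G\le y)\le y^\kappa$ for all $y>0$. Conditioning on the iterations from $i-D$ onward, we obtain
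$$
\mathbb P(p_{k,i}\le\varepsilon)\le\mathbb E\min\{1,C(\varepsilon/G)^s\}\le C\varepsilon^\kappa\int_0^1y^{-\kappa/s}\,dy\le C\varepsilon^\kappa .
$$
∎

## 5. TRACKING AND CONVERGENCE ANALYSIS

In this section constants may depend on $A$. They do not depend on $N$, except in Section 5.3.

### 5.1 The error in one entry

**Lemma 4 (Tail of the error).** *For $0\le l\le i/N$, let $M_l$ be any upper bound on the sum of $\delta_j$ over the indices $j\ge0$ with $lN\le i-j<(l+1)N$. Then, for all $k$ and $u>0$,*
$$\mathbb P(|\tilde x_{k,i}|>u)\le C\sum_{l}e^{-cl}\,\Phi(M_l/u).$$

**Proof.** Put $Z_t=(K\operatorname{osc}(h_t)+\chi_t)/\|h_t\|_\infty$. If $\chi_t=1$, then the $k$-th entry of $h_t$ equals $1$. Hence $Z_t\le K+1$.

Let $\ell$ be the index of a largest entry of $h_t$. Then $p_{k,i}\ge\|h_t\|_\infty p_{\ell,i-t}$, so $Y_t\le Z_t/p_{\ell,i-t}$. The pair $(Z_t,\ell)$ is independent of $p_{i-t}$. Also $\Phi(Zy)\le CZ^{\kappa/2}\Phi(y)$ for $0\le Z\le K+1$. Theorem 1(a) therefore gives

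$$\mathbb P(Y_t>u)\le C\,\Phi(1/u)\,\mathbb EZ_t^{\kappa/2}.\tag{12}$$

To bound the last factor, let $V(h)=\min_y\|h-y\mathbf 1\|^2$. If $h^\circ$ denotes $h$ minus its mean, then
$$
\mathbb EV(W_j^{\mathsf T}h)\le\mathbb E\|W_j^{\mathsf T}h^\circ\|^2=(1-q)\|h^\circ\|^2+q\|Ah^\circ\|^2\le\big(1-q(1-\lambda^2)\big)V(h).
$$
Put $y=e^{-(1-\lambda^2)t/(8N)}$. Since $\operatorname{osc}^2\le2V$, we get $\mathbb P(\operatorname{osc}(h_t)>y^2)\le2y^4$. Also $\mathbb P(\chi_t=1)\le y^8$. The sum $\mathbf 1^{\mathsf T}h_t$ has the law of $p_{k,t}$, so (7) gives $\mathbb P(\mathbf 1^{\mathsf T}h_t<y)\le ey^\alpha$. Outside these three events, $Z_t\le K^2y$. It follows that $\mathbb EZ_t^{\kappa/2}\le Ce^{-ct/N}$.

By (2) and the monotonicity of $Y_t$, we have $|\tilde x_{k,i}|\le\sum_lY_{lN}M_l$. Apply (12) to the $l$-th term with threshold $(1-\rho)\rho^lu$. Here $\rho<1$ is chosen so that $\rho^{-\beta^{-2}}\le e^{c/2}$. Since $\Phi(Ry)\le R^\kappa\Phi(y)$ for $R\ge1$, a union bound completes the proof. ∎

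### 5.2 Effect of the dimension

We now restore the entry index. For $1\le\nu<\infty$, define
$$
\mathcal E_{k,i}^{(\nu)}=\Big(\frac1N\sum_{n=1}^N|\tilde x_{k,i}(n)|^\nu\Big)^{1/\nu},\qquad
Q(L)=1+\int_1^Ly^{\nu-\kappa-1}\,dy,\qquad \Psi_\nu=Q(N^{1/\kappa})^{1/\nu}.
$$
Up to logarithmic factors, $\Psi_\nu$ equals $N^{\max\{1/\kappa-1/\nu,\,0\}}$.

**Theorem 2 (Price of independent selection).** *Fix $A$ satisfying Assumption 1, $\nu\in[1,\infty)$ and $\zeta>0$. There exist $c,C,N_0$ such that the following hold for $N\ge N_0$, $\delta>0$ and all sufficiently large $i$.*

*(a) Suppose that every entry of every signal changes by at most $\delta/N$ per iteration. Then each agent $k$ satisfies, with probability at least $1-\zeta$,*
$$\mathcal E_{k,i}^{(\nu)}\le C\delta\,\Psi_\nu\,(\log N)^C.$$
*The logarithmic factor can be omitted under the gap condition, and also when $\kappa\ge(1+\eta)\nu$. The constants then depend on $\eta$.*

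*(b) Suppose that $k$ is critical, and that each entry of its signal moves monotonically, by at least $\delta/N$ per iteration, during iterations $i-N+1,\dots,i$. The signals are otherwise arbitrary. Then, with probability at least $1-\zeta$,*
$$\mathcal E_{k,i}^{(\nu)}\ge c\,\delta\,\Psi_\nu .$$

**Proof.** Splitting the integral at $R$ shows that

$$Q(RL)\le2R^\nu Q(L)\qquad(R,L\ge1).\tag{13}$$

(a) Use Lemma 4 with $M_l=\delta$, except in the last block, where $M_l=\delta+\delta_0$. The contribution of that block decays as $i$ grows. So for large $i$,

$$\mathbb P(|\tilde x_{k,i}(n)|>y\delta)\le C\Phi(1/y)\qquad(y>0).\tag{14}$$

If $\kappa\ge(1+\eta)\nu$, integration gives $\mathbb E|\tilde x_{k,i}(n)|^\nu\le C\delta^\nu$, and Markov's inequality finishes the proof.

In general, put $L=(RN\log^mN)^{1/\kappa}$. By (14), the probability that some entry exceeds $L\delta$ in magnitude is at most $C\log^m(e+R)/R$. Choose $R$ so that this is below $\zeta/2$. By (13) and (14),
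$$\mathbb E\min\{|\tilde x_{k,i}(n)|/\delta,L\}^\nu\le C\log^m(e+L)\,Q(L)\le C(\log N)^C\,\Psi_\nu^\nu .$$
Apply Markov's inequality to the average over $n$. Under the gap condition the same argument runs with all logarithms deleted.

(b) Let $T=\lceil N\log^2N\rceil\le i$. Throughout, we condition on all selections up to iteration $i-T$. We first show that, for each entry,

$$\mathbb P(|\tilde x_{k,i}(n)|\ge y\delta)\ge cy^{-\kappa}\qquad(1\le y\le N^{1/\kappa}).\tag{15}$$

Take a minimizing trap that contains $k$. For large $N$, Lemma 3 applies to $\mathcal T_{i-N}(1/(4Ky),T-N)$. So by (9), the weight $p:=p_{k,i-N}$ is at most $1/(4y)$ with probability at least $cy^{-\kappa}$.

For $i-N<j\le i$, let $\mathcal B_j$ be the event that, among $k$ and its neighbors, the only broadcast of this entry in the last $N$ iterations is made by $k$ at iteration $j$. These events are disjoint and independent of the earlier iterations. Each has probability at least $q\,4^{-(d_k+1)}$. On $\mathcal B_j$, (1) gives
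$$x_{k,i}=x_{k,i-N}+(r_{k,j}-v_{k,i-N})/p .$$
These $N$ possible values are at least $\delta/(Np)$ apart. Hence at least $\lfloor N/2\rfloor$ of them differ from $\bar r_i$ by at least $\delta/(4p)$. This proves (15).

The entries are dependent, because each agent selects exactly one of them per iteration. Let $\mathcal H_n$ be the event that entry $n$ is broadcast at most $\sqrt N$ times in total during the last $T$ iterations. This count is binomial with mean $O(\log^2N)$, so $\mathbb P(\mathcal H_n^c)\le N^{-2}$ for large $N$. For a large constant $R$, put
$$L=(N/R)^{1/\kappa},\qquad f_n=\min\{|\tilde x_{k,i}(n)|/\delta,L\}^\nu\,1_{\mathcal H_n},\qquad \mu=\sum_n\mathbb Ef_n .$$
For large $N$, (15) gives both $\mu\ge cNQ(L)$ and $\mu\ge cNL^{\nu-\kappa}=cRL^\nu$, with $c$ independent of $R$.

The variable $f_n$ is a function of the zero–one array that records the broadcasts of entry $n$ in the last $T$ iterations. Take $n\ne n'$. For one agent and one iteration, the pair of indicators equals $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $1-2q$, $q$, $q$, $0$, respectively. Hence the joint probability of two arrays containing $J$ ones in total is at most $(1-q)^{-J}$ times the product of their marginal probabilities. It follows that
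$$\mathbb Ef_nf_{n'}\le(1-q)^{-2\sqrt N}\,\mathbb Ef_n\,\mathbb Ef_{n'},\qquad
\operatorname{Var}\sum_nf_n\le L^\nu\mu+CN^{-1/2}\mu^2 .$$
By Chebyshev's inequality, $\sum_nf_n\ge\mu/2$ except with probability $C/R+CN^{-1/2}$. Choose $R$, and then $N_0$, to make this at most $\zeta$. Finally, $Q(L)\ge c(R)\Psi_\nu^\nu$ by (13). ∎

In the next statement, "has order $f(N)$" means that for every $\zeta>0$ the quantity lies between two positive constant multiples of $f(N)$ with probability at least $1-\zeta$, for all large $N$ and then all large $i$.

**Corollary 1 (Standard rules).** *Fix a connected graph with maximum degree $d$. Let every entry of every signal be linear in time with slope $\pm\delta/N$.*

*(a) Under the Metropolis rule, $\max_k\mathcal E^{(2)}_{k,i}$ has order $\delta\sqrt N$, and $\max_k\mathcal E^{(1)}_{k,i}$ has order $\delta\log N$.*

*(b) Under the Laplacian rule, put $\kappa_\infty=\log(1+d)/\log(1/(1-\omega d))$. Then $\max_k\mathcal E^{(2)}_{k,i}$ has order*
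$$
\begin{cases}
\delta N^{1/\kappa_\infty-1/2},&1-\omega d<(1+d)^{-1/2},\\
\delta\sqrt{\log N},&1-\omega d=(1+d)^{-1/2},\\
\delta,&1-\omega d>(1+d)^{-1/2}.
\end{cases}
$$

**Proof.** Proposition 2 gives the gap condition, and shows that $\kappa$ is within $O(1/N)$ of $1$ or $\kappa_\infty$, respectively. Such a change in $\kappa$ alters $\Psi_\nu$ by a bounded factor. Evaluate the integral and apply Theorem 2. ∎

**Remark.** By Proposition 1, Algorithm 3 has error $O(\delta)$ in all these cases. For Algorithm 4, replacing any $A$ by $(3I+A)/4$ gives $\kappa\ge\log2/\log(4/3)>2$ by (6). The mean-square error is then $O(\delta^2)$ uniformly in $N$. The cost is that every eigenvalue of $I-A$ is divided by four.

### 5.3 Signals with vanishing increments

We now fix $N$ and one entry.

**Theorem 3 (Convergence of Algorithm 4).** *Suppose that Assumption 1 holds and $\delta_j\to0$.*

*(a) Suppose that $\sum_j\delta_j^s<\infty$ for some $0<s<\kappa$, or for $s=\kappa$ when $\kappa_2>\kappa$. Then $\tilde x_{k,i}\to0$ almost surely for all $k$.*

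*(b) If $k$ is critical and $\sum_j|\Delta_{k,j}|^\kappa=\infty$, then $\limsup_i|\tilde x_{k,i}|=\infty$ almost surely.*

*(c) For $0<s<\kappa$ and all $k$, we have $\mathbb E|\tilde x_{k,i}|^s\to0$. If $s>\kappa$, $k$ is critical and $|\Delta_{k,j}|\ge e^{-o(j)}$, then $\limsup_i\mathbb E|\tilde x_{k,i}|^s=\infty$.*

**Proof.** In (a), $\Phi(y)\le Cy^s$ on bounded intervals. So Lemma 4 gives $\sum_i\mathbb P(|\tilde x_{k,i}|>u)<\infty$ for every $u>0$, and the Borel–Cantelli lemma applies.

For the first part of (c), Lemma 4 shows that $\tilde x_{k,i}\to0$ in probability. It also bounds the tail by $Cu^{-s'}$ for $u\ge1$, uniformly in $i$, for any $s'\in(s,\kappa)$. Uniform integrability gives the claim.

For the remaining claims, take a minimizing trap $S$ containing $k$. Let $E_i(\varepsilon)$ be the event that:

- $\mathcal T_{i-2}(\varepsilon,i-2)$ occurs;
- only $k$ broadcasts the entry at iterations $i-1$ and $i$;
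- all agents broadcast it at iteration $i+1$.

By Lemma 3, $\mathbb P(E_i(\varepsilon))\ge c\varepsilon^\kappa$ whenever $i\ge C\log(e/\varepsilon)$. On this event $v_{k,i-1}=r_{k,i-1}$, so (1) and (9) give

$$|x_{k,i}-x_{k,i-1}|=\frac{|\Delta_{k,i}|}{p_{k,i-1}}\ge\frac{|\Delta_{k,i}|}{K\varepsilon}.\tag{16}$$

Take $\varepsilon=e^{-c'i}$ with $c'>0$ small. Then
$$\mathbb E|x_{k,i}-x_{k,i-1}|^s\ge c|\Delta_{k,i}|^se^{c'(s-\kappa)i}\to\infty.$$
Since $\bar r_i-\bar r_{i-1}\to0$, this completes (c).

For (b), fix $R\ge1$ and put $E_i=E_i(|\Delta_{k,i}|/(RK))$. Retain only the large indices $i$ with $|\Delta_{k,i}|\ge i^{-2/\kappa}$. The discarded indices contribute a finite amount to $\sum_i|\Delta_{k,i}|^\kappa$, so $\sum\mathbb P(E_i)=\infty$.

If $i<j\le i+2$, then $E_i$ and $E_j$ are disjoint. If $j>i+2$ and both occur, the silent stretch required by $E_j$ must start after iteration $i+1$. So $E_j$ occurs through a sub-event that is independent of $E_i$. In both cases $\mathbb P(E_i\cap E_j)\le\mathbb P(E_i)\mathbb P(E_j)$.

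The Erdős–Rényi form of the Borel–Cantelli lemma [15] states that this inequality, together with a divergent sum of probabilities, forces infinitely many $E_i$ to occur almost surely. By (16), $|x_{k,i}-x_{k,i-1}|\ge R$ infinitely often. Since $R$ is arbitrary, (b) follows. ∎

On a regular graph with equal link weights, every agent is critical and $\kappa_2>\kappa$ by Proposition 2(a). Thus, among signals with vanishing increments, almost sure tracking at all agents is equivalent to $\sum_j\delta_j^\kappa<\infty$.

**Remark.** Theorem 2 of [1] asserts that $\mathbb E\|x_{k,i}-\bar r_i\|_\infty\to0$ for all convergent signals, and describes this as mean-square convergence. Its proof divides by the weights without a uniform lower bound. Under Assumption 1, Theorem 3(c) shows that the displayed conclusion holds if $\kappa>1$ and fails for some convergent signals if $\kappa<1$. For mean-square convergence the corresponding threshold is $\kappa=2$.

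## 6. NUMERICAL EXAMPLES

The values in this section are evaluations of the formulas above, not simulations. Consider a ring with equal link weights and the signals of Corollary 1.

| $a_{kk}$ | $\kappa_\infty$ | RMS error, Algorithm 4 | RMS error, Algorithm 3 |
|---|---|---|---|
| $1/9$ | $1/2$ | $\delta N^{3/2}$ | $O(\delta)$ |
| $1/3$ (Metropolis) | $1$ | $\delta\sqrt N$ | $O(\delta)$ |
| $1/2$ | $1.585$ | $\delta N^{0.131}$ | $O(\delta)$ |
| $1/\sqrt3$ | $2$ | $\delta\sqrt{\log N}$ | $O(\delta)$ |
| $2/3$ | $2.710$ | $\delta$ | $O(\delta)$ |

At $N=100$, the dimension used in [1], the Metropolis ring has $\kappa\approx1.009$. By (14), each individual entry of the error is still $O(\delta)$ in probability, so a plot of one entry need not reveal the loss.

For a small counterexample to [1, Theorem 2], take $K=N=2$, $a_{11}=a_{22}=1/4$ and $r_{k,i}(n)=1/(i+1)$. Both agents observe the same convergent signal, but $\kappa=\log3/\log4<1$. By Theorem 3(c), the expected absolute error is unbounded.

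## 7. CONCLUSION AND FUTURE WORKS

Under Assumption 1, the cost of independent coordinate selection is governed by one exponent, which is determined by small sets of agents. With the Metropolis rule, the root-mean-square error for linearly drifting signals grows like $\sqrt N$ on every fixed graph. Sufficiently large self-weights remove this growth.

Two questions remain open. We have not determined the exact logarithmic factors when the gap condition fails. Also, although the weight bounds are independent of the network size, the constants in the tracking bounds are not, and their best dependence on $K$ and $\lambda$ is unknown.
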